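# Misspecified Gibbs Posteriors Grow Microstructure: A Phase Transition in the Periodic Darcy Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for misspecified Bayes and Gibbs posteriors usually rests on a pseudo-true parameter. We show that this parameter fails to exist in a basic inverse problem, and we determine what the posterior does instead. The problem is to recover a scalar conductivity on the $d$-torus, $d\ge2$, from $n$ replicates of $d$ potentials with noise of finite variance. We use squared loss, a learning rate $W\le1$, and a log-Gaussian prior of integer Sobolev order $s\ge d+2$, conditioned on a sufficiently large uniform bound. If the mean potentials are smooth with independent gradients, a pseudo-true parameter exists only when the model reproduces them exactly. Otherwise the posterior fits them at the exact rate $(nW)^{-1/(2s+2)}$ by oscillating at that wavelength. For a smooth model error of small size $\delta$ that is not tangent to the model, a transition occurs at $nW\asymp\delta^{-(s+1)}$. Below it the $L^2$ error is $O(\delta)$ plus a statistical term, and above it the error is of order $\sqrt\delta$. With the unconditioned prior, the large-sample sup-norm error tends to infinity as $\delta\downarrow0$. Leave-one-out cross-validation selects the wrong side of the transition when $n\gg\delta^{-(s+1)}$. A discrepancy rule that does not know $\delta$ attains error $O(\delta)$ plus the statistical term.

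## 1 Introduction

A PDE used to interpret measurements is rarely exact. Tissue and rock are modeled as isotropic, and weak sources or nonlinearities are dropped. Gibbs posteriors (Bissiri et al., 2016) are meant for such situations. They replace the likelihood by a loss, weighted against the prior by a learning rate $W$. Baek, Aquino and Mukherjee (2022) developed this approach for inverse problems and calibrated $W$ by leave-one-out cross-validation (LOOCV). For a compact finite-dimensional parameter set, they showed concentration on the minimizers of the expected loss, the *pseudo-true* parameters. They left the nonparametric case open and suggested that a good choice of $W$ might resolve its difficulties.

Three questions follow. What does the posterior do when the unknown is a function and the forward model is wrong by a fixed amount? How small must $W$ be for the reconstruction to be reliable? Does cross-validation find such a $W$?

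We answer them for the periodic Darcy problem. The mechanism is homogenization. A finely layered isotropic medium acts like an anisotropic one, and anisotropic media can reproduce all small smooth errors in our experiments. Once the data carry enough weight, the posterior explains the model error by fine structure that is not there.

### 1.1 Contributions

The results hold in the setting of Section 2, for smooth mean potentials with independent gradients.

1. **No pseudo-true parameter, and the exact rate.** If the model is wrong and the prior bound is large enough, the expected loss has no minimizer. We prove matching upper and lower bounds for the prediction error and locate the frequencies of the spurious oscillations (Theorem 1). Other locally Lipschitz losses that target the same field also produce oscillations (Corollary 1).
2. **A phase transition.** For small non-tangent errors, we locate the critical value of $nW$ up to constants. Beyond it, an error $\delta$ in the model becomes an error $\sqrt\delta$ in the parameter (Theorem 2).
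3. **Brittleness.** If the prior allows enough contrast, every sufficiently small nonzero error in a given non-tangent direction eventually causes a pointwise error larger than any prescribed constant (Theorem 3).
4. **Calibration.** For large $n$, LOOCV incurs the error $\sqrt\delta$. A discrepancy rule without tuning constants attains $O(\delta)$ plus the statistical term (Theorem 4).

### 1.2 Prior work

Concentration at a pseudo-true parameter goes back to Berk (1966); see Kleijn and van der Vaart (2006) for infinite dimensions. Mildner (2026) allows an unattained infimum and gives general upper bounds on the excess risk. Those bounds do not describe the parameter in our problem. Tempering as protection against misspecification is studied by Grünwald and van Ommen (2017) and Miller and Dunson (2019), and data-driven tempering in parametric models by Ray et al. (2026). The brittleness of Owhadi et al. (2015) concerns worst-case perturbations of the prior. Ours occurs with a fixed Gaussian prior and a fixed smooth model error.

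For correctly specified PDE problems, see Giordano and Nickl (2020) and Nickl (2023). The closest statistical work is Seizilles and Siebel (2026). For a general class of forward maps with random design, they recover the usual contraction rate when the model error is at most a small multiple of the square of that rate. We treat one forward map, allow errors that do not vanish, and prove where contraction breaks down.

The qualitative deterministic mechanism is classical. Isotropic media approximate anisotropic ones (Marino and Spagnolo, 1969), so coefficient-fitting problems can lack minimizers and can be unstable (Murat, 1977; Kohn and Vogelius, 1987; Rondi, 2017). Briane et al. (2014) realize potentials with independent gradients in anisotropic media, and we use their construction. We also use flux correctors (Jikov et al., 1994) and Nash's (1954) rank-one decomposition. Matching a construction with a lower bound follows the pattern of energy scaling laws (Kohn and Müller, 1994). To our knowledge, the exact rate, the transition, the sup-norm blow-up and the calibration results are new.

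### 1.3 Outline of the Paper

Section 2 sets up the problem and Section 3 defines the two calibration rules. Section 4 states the theorems. Section 5 gives an explicit example, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Gibbs Posterior with Forward Model Error

### 2.1 Notations

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with normalized Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\|v\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat v_k|^2$. The parts of $v$ with frequencies $|k|>K$ and $K<|k|\le K'$ are $v_{>K}$ and $v_{(K,K']}$. Smooth means $C^\infty$. Positive constants $c,C$ may change between lines and never depend on $n$, $W$ or $\delta$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 The Inverse Problem with Model Uncertainty

For a bounded, uniformly positive definite symmetric matrix field $A$, let $u_A=(u^1,\dots,u^d)$ be the mean-zero periodic $H^1$ solution of
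$$\operatorname{div}\big(A(e_j+\nabla u^j)\big)=0,\qquad j=1,\dots,d.$$
Thus $x_j+u^j$ is the potential produced by an applied mean gradient $e_j$. The model is isotropic, with forward map $\mathcal F(\theta)=u_{e^\theta I}$. Adding a constant to $\theta$ does not change $\mathcal F$, so we use
$$\Theta_B=\Big\{\theta\in L^\infty(\mathbb T):\int\theta=0,\ \|\theta\|_\infty\le B\Big\}.$$

We observe i.i.d. fields $y_1,\dots,y_n\in L^2(\mathbb T;\mathbb R^d)$ with mean $g$ and $\mathbb E\|y_i-g\|^2\le\sigma^2$. Nothing else is assumed about the noise.

**Definition 1.** A field $g$ is *regular* if it is smooth, has mean zero, and the vectors $e_j+\nabla g^j(x)$ are linearly independent at every $x$.

Theorems 2–4 concern small errors around a true parameter $\theta_0$.

**Assumption 1.** The mean is $g=g_0+\delta r$ with $\delta\ge0$. Here $\theta_0$ and $r$ are smooth with mean zero, and $g_0=\mathcal F(\theta_0)$ is regular. The direction $r$ is *not tangent*: it is not of the form $\mathcal F'(\theta_0)h$ with $h$ smooth.

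We call $r$ *normal* if it is orthogonal to the range of $\mathcal F'(\theta_0)$.

**Remark 1.** Regularity of $g_0$ is automatic for $d=2$ (Alessandrini and Nesi, 2001). In any dimension it holds when $\theta_0$ is small in $C^1$. A tangent error is, to first order, just a change of $\theta_0$.

### 2.3 Variational Framework for Gibbs Posteriors

Fix an integer $s\ge d+2$. Let $\Pi$ be the law of $\sum_{k\ne0}|k|^{-s}\xi_k\mathsf e_k$, where $(\mathsf e_k)$ is the real Fourier basis and the $\xi_k$ are independent standard normals. The prior is $\rho_0=\Pi(\cdot\mid\Theta_B)$. We take $B<\infty$, except that Theorem 3 also allows $B=\infty$, meaning $\rho_0=\Pi$.

Let $L(\theta,y)=\|\mathcal F(\theta)-y\|^2$. The Gibbs posterior minimizes $W\sum_i\int L(\theta,y_i)\,d\rho+D_{KL}(\rho\|\rho_0)$. It equals
$$\hat\rho_n^W(d\theta)\propto\exp\{-N\|\mathcal F(\theta)-\bar y\|^2\}\,\rho_0(d\theta),\qquad N=nW,$$
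where $\bar y$ is the sample mean. Its natural frequency scale is
$$\omega=(nW)^{1/(2s+2)}.$$
Write $\omega_n$ for the value at $W=1$, and put $\bar\varepsilon=\bar y-g$. By Chebyshev's inequality, the event
$$\mathcal E_n=\{\|\bar\varepsilon\|\le\omega_n^{d/2-s-1}\}$$
has probability at least $1-\sigma^2\omega_n^{-d}$.

**Definition 2.** A property holds for *typical* $\theta$ if its $\hat\rho_n^W$-probability is at least $1-e^{-\omega}$.

Theorems 1–3 hold on $\mathcal E_n$ simultaneously for all the stated $W$. They therefore apply to data-dependent learning rates.

## 3 Model Calibration

### 3.1 Cross-Validation

Let $\hat\rho^W_{(-i)}$ be the Gibbs posterior computed without $y_i$. The criterion of Baek et al. (2022) is
$$R_{CV}(W)=\frac1n\sum_{i=1}^n\int L(\theta,y_i)\,\hat\rho^W_{(-i)}(d\theta).$$
Let $\hat W_{CV}\in[0,1]$ be any measurable choice with
$$R_{CV}(\hat W_{CV})\le R_{CV}(1)+n^{-2/(s+1)}.$$
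This covers the minimizer over any grid in $[0,1]$ that contains $1$. For large $n$, the slack also leaves room for a standard-error correction of order $n^{-1/2}$.

### 3.2 A Discrepancy Rule

Define the posterior misfit by $m(W)^2=\int\|\mathcal F(\theta)-\bar y\|^2\,d\hat\rho_n^W$. We propose
$$\hat W_D=\max\big\{W\in\{1,\tfrac12,\tfrac14,\dots\}:\ m(W)\le(nW)^{-3/(2s+2)}\big\}.$$
The maximum exists because $m$ is bounded as $W\to0$. The rule can be evaluated during one tempering run. Unlike Morozov's (1966) principle, it requires no error level.

## 4 Theoretical Analysis

### 4.1 Fixed Model Error

**Theorem 1.** *Let $g$ be regular, with $g\ne\mathcal F(\theta)$ for every bounded $\theta$. There is $B_0$ such that the following hold for every $B\in[B_0,\infty)$.*

*(a) $\inf_{\Theta_B}\|\mathcal F(\theta)-g\|=0$. Hence the expected loss has no minimizer in $\Theta_B$.*

*(b) On $\mathcal E_n$, for every $W\le1$ with $\omega\ge C$, typical $\theta$ satisfy*
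$$\|\mathcal F(\theta)-g\|\asymp\omega^{-1},\qquad\|\theta_{(c\omega,C\omega]}\|\ge c.$$
*The constants depend on $d,s,g,B$.*

The fitted potentials converge to the truth although the model is wrong. Meanwhile the posterior leaves every compact subset of $L^2$. Changing the loss does not prevent this.

**Corollary 1.** *Take $g$ and $B$ as in Theorem 1, but do not require $g$ to be the mean of the data. Use a loss $l(\mathcal F(\theta),y)$ such that $l(g,y)$ is integrable and $l(\cdot,y)$ is Lipschitz on bounded subsets of $L^2$, with integrable constants. Suppose $g$ uniquely minimizes $\mathbb E\,l(\cdot,y)$ over mean-zero fields. Then the expected loss has no minimizer in $\Theta_B$. Almost surely, for every sequence with $nW_n\to\infty$ and every $K\ge1$,*
$$\hat\rho_n^{W_n}(\|\theta_{>K}\|\ge c)\to1,$$
*with $c$ independent of $K$.*

An example is the $L^1$ loss when $g$ is the unique pointwise median.

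### 4.2 The Phase Transition

**Theorem 2.** *Let Assumption 1 hold and let $\|\theta_0\|_\infty<B<\infty$. There are $\delta_0>0$ and $0<\tau_0\le1\le\tau_1$ such that the following hold on $\mathcal E_n$, for all $\delta\le\delta_0$ and all $W\le1$ with $\omega\ge C$.*

*(a) If $\delta\omega^2\le\tau_0$, typical $\theta$ satisfy*
$$\|\theta-\theta_0\|\le C(\delta+\omega^{d/2-s}).$$
*If $r$ is normal, the term $\delta$ can be omitted.*

*(b) If $\delta\omega^2\ge\tau_1$, typical $\theta$ satisfy*
$$\|\theta-\theta_0\|\asymp\sqrt\delta,\qquad\|\theta_{(c\omega,C\omega]}\|\ge c\sqrt\delta,\qquad\|\mathcal F(\theta)-g\|\asymp\sqrt\delta/\omega.$$
*The constants depend on $d,s,B,\theta_0,r$.*

At $W=1$, a normal error of size up to $\tau_0n^{-1/(s+1)}$ leaves the bound for $\delta=0$ intact. This tolerance is sharp up to a constant factor.

**Remark 2.** The exponents have an informal explanation. An oscillation of amplitude $t$ imitates an anisotropy of size $t^2$, so it needs $t^2\asymp\delta$. At frequency $K$ it costs $N\delta/K^2$ in misfit and $\delta K^{2s}$ in prior energy. The best frequency is $K\asymp\omega$. The total cost falls below the cost $N\delta^2$ of leaving the error unexplained when $\delta\omega^2$ is large.

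### 4.3 Brittleness

**Theorem 3.** *Let Assumption 1 hold. For every $M>0$ there are $B_0<\infty$ and $\delta_0>0$ with the following property. For each $B\in[B_0,\infty]$ and $\delta\in(0,\delta_0]$ there is $\omega_0$ such that, on $\mathcal E_n$ and for all $W\le1$ with $\omega\ge\omega_0$, typical $\theta$ satisfy*
$$\|\theta-\theta_0\|_\infty>M.$$

The proof shows that thin sheets of high contrast imitate the model error more cheaply than any field of moderate contrast.

### 4.4 Calibration

Let $\operatorname{err}(W)=\big(\int\|\theta-\theta_0\|^2\,d\hat\rho_n^W\big)^{1/2}$.

**Theorem 4.** *In the setting of Theorem 2, there are $\delta_0>0$ and $n_0$ such that the following hold for $\delta\le\delta_0$ and $n\ge n_0$. The constants may also depend on $\sigma$.*

*(a) On $\mathcal E_n$,*
$$\operatorname{err}(\hat W_D)\le C\big(\delta+n^{-(s-d/2)/(2s+2)}\big).$$

*(b) If $\delta>0$, then with probability at least $1-C/(\delta n^{1/(s+1)})$,*
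$$\operatorname{err}(\hat W_{CV})\ge c\sqrt\delta.$$
*For fixed $\delta>0$, $\hat W_{CV}$ is bounded away from zero in probability as $n\to\infty$.*

An error of order $\delta$ cannot be avoided in general. For smooth $h$, the same mean $g$ also differs from $\mathcal F(\theta_0+\delta h)$ by a smooth error of order $\delta$.

## 5 Illustration

Take $d=2$, $s=4$, $\theta_0=0$ and $r=(\sin x_2,0)$. A field of this type appears in Briane et al. (2014, Example 2.6). The mean $g=\delta r$ is produced by the weakly anisotropic medium
$$A=\begin{pmatrix}1+\delta^2\cos^2x_2&-\delta\cos x_2\\-\delta\cos x_2&1\end{pmatrix}.$$
The range of $\mathcal F'(0)=\nabla(-\Delta)^{-1}$ consists of gradients. Since $r$ is divergence-free, it is normal.

Keep $W=1$, take $\delta$ small, and work on $\mathcal E_n$. Typical draws have error $O(n^{-3/10})$ up to $n=(\tau_0/\delta)^5$, where the error is $O(\delta^{3/2})$. From $n=(\tau_1/\delta)^5$ onward, their error is of order $\delta^{1/2}$. Multiplying the sample size by a fixed constant therefore multiplies the error by at least $c/\delta$. The prediction error continues to fall, at rate $\sqrt\delta\,n^{-1/10}$, which is why cross-validation favors these reconstructions.

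## 6 Discussion

In this problem the learning rate can contain forward model error, as Baek et al. anticipated. To keep the error of order $\delta$, however, $nW$ must remain bounded as $n$ grows. Predictive performance improves precisely when the posterior builds spurious structure, so it does not identify the safe range.

Our proofs use periodic boundary conditions, smooth model errors and complete observation of the potentials. We have not treated boundary value problems, point observations or white noise. We also do not know whether $\tau_0$ and $\tau_1$ can be replaced by one critical constant, or what the exact rate is for $B=\infty$. Elasticity is a natural next case, since isotropic models are routinely fitted to fibrous tissue.

## Appendix A. Proofs

### Preliminaries

The effective tensor $\mathcal H(A)$ is the symmetric matrix defined by $\mathcal H(A)e_j=\int A(e_j+\nabla u_A^j)$. By Lax–Milgram, $u_A\in H^1$ and $\mathcal H(A)$ depend smoothly on $A\in L^\infty$. Their derivatives are bounded in terms of the ellipticity constants alone.

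Let $\theta_*$ be smooth, $G_j=e_j+\nabla\mathcal F(\theta_*)^j$ and $\mathcal L=-\operatorname{div}(e^{\theta_*}\nabla)$. Put $\vartheta=\theta-\theta_*$ and $w=\mathcal F(\theta)-\mathcal F(\theta_*)$. Then
$$\mathcal Lw^j=\operatorname{div}\big((e^\theta-e^{\theta_*})(G_j+\nabla w^j)\big),\qquad(\mathcal F'(\theta_*)\vartheta)^j=\mathcal L^{-1}\operatorname{div}(\vartheta e^{\theta_*}G_j).\tag{1}$$
For $\theta,\theta_*\in\Theta_B$, energy estimates and $H^2$ regularity for $\mathcal L$ give
$$\|\nabla w\|\le C\|\vartheta\|,\qquad\|w-\mathcal F'(\theta_*)\vartheta\|\le C\|\vartheta\|_\infty\|\vartheta\|,\qquad\|\mathcal F'(\theta_*)\vartheta\|\le C\|\vartheta\|_{-1}.\tag{2}$$

We also use the following *inversion principle*, a consequence of the contraction mapping theorem. A smooth map on a ball $\{|S|\le2\varrho\}$ that is sufficiently $C^1$-close to the identity has a smooth right inverse on $\{|S|\le\varrho\}$. The inverse depends smoothly on any smooth parameters.

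### Construction of microstructure

**Lemma 1.** *Let $\theta_*(x)$ and $\psi(x,z)$ be smooth on $\mathbb T$ and $\mathbb T\times\mathbb T$. Put $A(x)=e^{\theta_*(x)}\mathcal H(e^{\psi(x,\cdot)})$ and $g=u_A$. For integers $K\ge1$, let $\theta^K(x)=\theta_*(x)+\psi(x,Kx)$.*

*(a) We have $\|\mathcal F(\theta^K)-g\|+|\mathcal H(e^{\theta^K})-\mathcal H(A)|\le C\|\psi\|_{C^3}/K$. The constant depends only on $d$ and a bound for $\|\theta_*\|_{C^3}+\|\psi\|_{C^3}$.*

*(b) If $\psi$ is even in $z$, then*
$$\limsup_{K\to\infty}K\|\mathcal F(\theta^K)-g\|\le C_d(1+\|\nabla g\|_\infty)\sup_x\|\mathcal F(\psi(x,\cdot))\|.$$

*Proof.* Suppose $q(x,z)$ is divergence-free and has mean zero in $z$. The skew matrix $\Omega_{il}=\Delta_z^{-1}(\partial_{z_l}q_i-\partial_{z_i}q_l)$ satisfies $\operatorname{div}_z\Omega=q$. Hence
$$q(x,Kx)=J-K^{-1}(\operatorname{div}_x\Omega)(x,Kx),\tag{3}$$
where $J=K^{-1}\operatorname{div}[\Omega(x,Kx)]$ is divergence-free with mean zero.

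Fix $j$ and put $G=e_j+\nabla g^j$, $a=e^{\theta_*+\psi}$ and $v(x,\cdot)=G(x)\cdot\mathcal F(\psi(x,\cdot))$. Apply (3) to $q=a(G+\nabla_zv)-AG$. Let
$$\zeta=K\big(\mathcal F(\theta^K)^j-g^j\big)-v(x,Kx),\qquad F=a\nabla_xv-\operatorname{div}_x\Omega.$$
Evaluating at $z=Kx$, we get
$$a\big(e_j+\nabla\mathcal F(\theta^K)^j\big)=AG+J+K^{-1}(a\nabla\zeta+F).\tag{4}$$
Thus $\operatorname{div}(a\nabla\zeta+F)=0$ and $\|\nabla\zeta\|\le C\|F\|_\infty$. Schauder estimates for the cell problem and its $x$-derivative give $\|v\|_\infty+\|F\|_\infty\le C\|\psi\|_{C^3}$. Also,
$$K\|\mathcal F(\theta^K)^j-g^j\|\le\|v(\cdot,K\cdot)\|+\Big\|\zeta-\int\zeta\Big\|.\tag{5}$$
Poincaré's inequality in (5) and integration of (4) prove (a).

If $\psi$ is even in $z$, then $v$, $\Omega$ and $F$ are odd. Let $v_2$ be the mean-zero solution of $\operatorname{div}_z(a\nabla_zv_2+F)=0$. This flux is odd, so it has mean zero and (3) applies to it. The energy estimate gives $\|\nabla(\zeta-K^{-1}v_2(x,Kx))\|=O(1/K)$. The last term in (5) therefore tends to zero. Since $\|v(\cdot,K\cdot)\|^2\to\iint v^2$, (b) follows. ∎

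**Lemma 2.** *(a) There are $t_0,\varrho>0$ and a smooth $\Psi(t,S,z)$ such that $\mathcal H(e^{t\Psi(t,S,\cdot)})=I+t^2S$ for $|t|\le t_0$ and symmetric $|S|\le\varrho$.*

*(b) Every smooth symmetric positive definite field equals $\mathcal H(e^{\psi(x,\cdot)})$ for some smooth $\psi$ on $\mathbb T\times\mathbb T$.*

*Proof.* Every positive definite matrix $P$ is congruent to $\sum_{i\le j}(e_i+e_j)^{\otimes2}$. It is therefore a positive combination of a basis of the symmetric matrices consisting of matrices $k\otimes k$. By perturbation and scaling, the $k$ can be taken in $\mathbb Z^d$. The coefficients remain positive near $P$. On a compact set of such matrices, a partition of unity by squares gives
$$P=\sum_k\gamma_k(P)^2\,k\otimes k$$
with finitely many $k$ and smooth $\gamma_k$. Replacing vectors by multiples, we make them distinct up to sign.

Let $A$ range over a compact convex set $\mathcal K\ni I$ of matrices with $A\succeq3\varrho I$. For $|S|\le2\varrho$ put
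$$\beta_k=\sqrt{2k\cdot Ak}\;\gamma_k\big(A^{-1}(A-S)A^{-1}\big),\qquad\phi_{t,A,S}=t\sum_k\beta_k\cos(k\cdot z)+t^2\Big(1-\frac14\sum_k\beta_k^2\Big).$$
For the medium $e^{\phi_{t,A,S}}A$ and applied gradient $e$, the corrector has gradient
$$-t\sum_k\beta_k\frac{k\cdot Ae}{k\cdot Ak}\,k\cos(k\cdot z)+O(t^2).$$
Orthogonality of the cosines gives
$$\mathcal H(e^{\phi_{t,A,S}}A)=A+t^2\Big(A-\sum_k\beta_k^2\frac{Ak\otimes Ak}{2k\cdot Ak}\Big)+O(t^3)=A+t^2S+O(t^3).$$
So $T_{t,A}(S)=t^{-2}(\mathcal H(e^{\phi_{t,A,S}}A)-A)$ extends smoothly to $t=0$, where it is the identity. Fix $t_0$ so that the inversion principle applies, with room to spare, for $|t|\le t_0$ and $A\in\mathcal K$. Taking $A=I$ proves (a).

For (b), choose $\mathcal K$ to contain the values of the given field. Suppose a $\mathcal K$-valued field $A_1$ is realized by $\psi_1$. Consider the maps
$$S\mapsto t_0^{-2}\Big(\mathcal H\big(e^{\psi_1(x,K\cdot)+\phi_{t_0,A_1(x),S}}\big)-A_1(x)\Big).$$
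By Lemma 1(a), they converge uniformly in $(x,S)$ to $T_{t_0,A_1(x)}(S)$ as $K\to\infty$. Their second derivatives in $S$ are bounded uniformly in $K$, so they converge in $C^1$ with respect to $S$. For one large $K$, the inversion principle then realizes every smooth field $A_2$ with $|A_2-A_1|\le t_0^2\varrho$. Finitely many such steps lead along a segment from $I$ to the given field. ∎

### Necessity of microstructure

**Lemma 3.** *Let $g$ be regular and let $\theta_*$ be smooth with mean zero. Put $J_j=e^{\theta_*}(e_j+\nabla g^j)$ and $f=\max_j\|\operatorname{div}J_j\|_\infty$. For $\theta\in\Theta_B$ and $K\ge1$, write $\vartheta=\theta-\theta_*$ and $w=\mathcal F(\theta)-g$. Then*
$$\|\nabla w\|^2\le C\big(\|\vartheta_{>K}\|^2+K^2\|w\|^2+f\|w\|\big).$$
*If $g=\mathcal F(\theta_*)$, so that $f=0$, then also $\|\vartheta\|\le C\|\nabla w\|$. The constants depend only on $d$, $B$, bounds for $\|\theta_*\|_{C^1}$ and $\|g\|_{C^2}$, and a lower bound for $|\det(I+Dg)|$.*

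*Proof.* Let $\lambda$ be obtained from $\vartheta$ by a fixed smooth Fourier cutoff dilated by $K$. We take the cutoff with values in $[0,1]$, equal to $1$ on $|k|\le K$ and to $0$ on $|k|\ge2K$. Then
$$\|\vartheta-\lambda\|\le\|\vartheta_{>K}\|,\qquad\|\lambda\|_\infty+K^{-1}\|\nabla\lambda\|_\infty\le C,\qquad\|\nabla^2\lambda\|\le2K\|\nabla\lambda\|.$$
The equation for $w$ is
$$\operatorname{div}(e^\vartheta J_j+e^\theta\nabla w^j)=0.\tag{6}$$
Testing with $w^j$ gives
$$\int e^\theta|\nabla w^j|^2=-\int(e^\vartheta-e^\lambda)J_j\cdot\nabla w^j+\int w^je^\lambda(J_j\cdot\nabla\lambda+\operatorname{div}J_j).$$
Hence
$$\|\nabla w\|^2\le C\big(\|\vartheta_{>K}\|^2+\|w\|(\|\nabla\lambda\|+f)\big).\tag{7}$$

Next test (6) with $e^{-\lambda}\varphi_j$, where $\varphi_j=J_j\cdot\nabla\lambda$. The field $V_j=\nabla\varphi_j-\varphi_j\nabla\lambda$ has $\|V_j\|\le CK\|\nabla\lambda\|$, and we obtain
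$$\int\varphi_j^2=-\int\varphi_j\operatorname{div}J_j+\int\big[(e^{\vartheta-\lambda}-1)J_j+e^{\theta-\lambda}\nabla w^j\big]\cdot V_j.$$
Regularity gives $\sum_j\varphi_j^2\ge c|\nabla\lambda|^2$. Therefore
$$\|\nabla\lambda\|\le C\big(f+K\|\vartheta_{>K}\|+K\|\nabla w\|\big).$$
Insert this in (7) and use Young's inequality to get the first claim.

For the second, define new test functions by $\sum_j\varphi_jJ_j=\nabla\Delta^{-1}\vartheta$. Then $\|\varphi_j\|_{H^1}\le C\|\vartheta\|$. Since $f=0$, we have $\sum_jJ_j\cdot\nabla\varphi_j=\vartheta$. Testing (6) and summing over $j$ gives
$$c\|\vartheta\|^2\le\int(e^\vartheta-1)\vartheta=\int e^\vartheta\vartheta\le C\|\nabla w\|\|\vartheta\|.\qquad∎$$

### Posterior estimates

**Lemma 4.** *For $K\ge1$,*
$$\int\exp\big(\tfrac14K^{2s}\|\theta_{>K}\|^2\big)\,d\Pi\le e^{CK^d}.\tag{8}$$
*For $\omega\ge1$ there is a set $\mathcal B_\omega$ of mean-zero functions satisfying*
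$$\|\vartheta\|_\infty\le C\omega^{-2},\qquad\|\vartheta\|+\omega\|\vartheta\|_{-1}\le C\omega^{d/2-s},$$
*such that $\Pi(\theta_*+\mathcal B_\omega)\ge\exp(-\|\theta_*\|_s^2/2-C\omega^d)$ for every smooth mean-zero $\theta_*$.*

*Proof.* The integral in (8) equals $\prod_{|k|>K}(1-\frac12(K/|k|)^{2s})^{-1/2}\le e^{CK^d}$.

Define $\mathcal B_\omega$ by the constraints $|\xi_k|\le\min\{(|k|/\omega)^{s+1},(|k|/\omega)^{1/2}\}$. Summing the Fourier coefficients gives the norm bounds, with $\|\vartheta\|_\infty\le C\omega^{d-s}\le C\omega^{-2}$. Moreover,
$$-\log\Pi(\mathcal B_\omega)\le C\sum_{0<|k|\le\omega}\Big(1+\log\frac\omega{|k|}\Big)+C\sum_{|k|>\omega}e^{-|k|/(2\omega)}\le C\omega^d.$$
The set is symmetric, so the Cameron–Martin formula and Jensen's inequality give the shifted bound. ∎

Put $Z=\int_{\Theta_B}e^{-N\|\mathcal F(\theta)-\bar y\|^2}d\Pi$. The misfit $m$ is nonincreasing in $W$, since the derivative of $m^2$ in $N$ is minus a variance. Also,
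$$Nm(W)^2\le Nm(W)^2+D_{KL}(\hat\rho_n^W\|\Pi)=-\log Z.\tag{9}$$
On $\mathcal E_n$, for $W\le1$ and $\omega\ge1$, we have $N\|\bar\varepsilon\|^2\le\omega^d$ and $\|\bar\varepsilon\|\le\omega^{-4}$.

**Lemma 5.** *Write $w=\mathcal F(\theta)-g$. Let $0<\delta\le1$, and suppose there are $C_0,b>0$ with the following properties.*

*(P1) For each integer $K\ge1$, some smooth $\theta^K\in\Theta_{B-b}$ satisfies*
$$\|\mathcal F(\theta^K)-g\|\le C_0\sqrt\delta/K,\qquad\|\theta^K\|_s\le C_0(1+\sqrt\delta K^s).$$

*(P2) For all $\theta\in\Theta_B$ and $K\ge1$,*
$$\delta\le C_0\big(\|w\|+K^2\|w\|^2+\|\theta_{>K}\|^2+K^{-2s}\big).$$

*Then there is $\tau_1$ such that, for every $W>0$ with $\delta\omega^2\ge\tau_1$,*
$$-\log Z\le C\delta\omega^{2s}+2N\|\bar\varepsilon\|^2.\tag{10}$$
*If also $\|\bar\varepsilon\|\le\omega^{-2}$, then $m(W)\ge c\sqrt\delta/\omega$, and typical $\theta$ satisfy*
$$\|w\|\asymp\sqrt\delta/\omega,\qquad\|\theta_{>\omega}\|\le C\sqrt\delta,\qquad\|\theta_{(c\omega,C\omega]}\|\ge c\sqrt\delta.$$
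*All constants depend only on $d,s,B,b,C_0$.*

*Proof.* Put $E=\delta\omega^{2s}\ge\tau_1\omega^d$ and $K=\lceil\omega\rceil$. For large $\tau_1$, the set $\theta^K+\mathcal B_\omega$ lies in $\Theta_B$. On it, $\|w\|\le C(\sqrt\delta/\omega+\omega^{-2})\le C\sqrt\delta/\omega$. Lemma 4 gives (10).

Now let $\|\bar\varepsilon\|\le\omega^{-2}$, so that $Z\ge e^{-CE}$. By Markov's inequality and (8), each of the bounds
$$\|w\|\le C_1\sqrt\delta/\omega,\qquad\|\theta_{>\Lambda\omega}\|^2\le C_1\Lambda^{d-2s}\delta$$
has posterior probability at least $1-e^{-E}$, with $C_1$ independent of $\Lambda\ge1$. Use the second bound with $\Lambda=1$ and with a fixed $\Lambda$ satisfying $C_0C_1\Lambda^{d-2s}\le1/4$. The three events together are typical.

Fix $\kappa\le1$ with $C_0C_1^2\kappa^2\le1/4$. For large $\tau_1$ we have $\kappa\omega\ge1$ and, on these events,
$$C_0\big(\|w\|+(\kappa\omega)^{-2s}\big)\le\delta/4.$$
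Then (P2) with $K=\Lambda\omega$ gives $C_0\Lambda^2\omega^2\|w\|^2\ge\delta/2$. With $K=\kappa\omega$ it gives $C_0\|\theta_{>\kappa\omega}\|^2\ge\delta/2$, and hence $C_0\|\theta_{(\kappa\omega,\Lambda\omega]}\|^2\ge\delta/4$.

Finally, $\|\bar\varepsilon\|\le\tau_1^{-1/2}\sqrt\delta/\omega$. For large $\tau_1$, the lower bound on $\|w\|$ therefore gives the lower bound on $m$. ∎

### Proof of Theorem 1 and Corollary 1

Let $G$ be the matrix with columns $e_j+\nabla g^j$. Its determinant never vanishes and has mean one, so it is positive. Put $A=(\det G)(GG^T)^{-1}$. Then $AG=\operatorname{cof}G$ has divergence-free columns by Piola's identity, so $g=u_A$.

Take $\psi$ from Lemma 2(b) and set $B_0=2\|\psi\|_\infty+1$. Let $\theta^K$ be $\psi(x,Kx)$ minus its mean. Lemma 1(a) gives (P1) with $\delta=1$. This proves (a), because the expected loss equals $\|w\|^2$ plus a constant.

We claim that $\inf_{\Theta_B}\|\nabla w\|>0$. Otherwise, take a sequence with $\nabla w\to0$ along which $e^\theta$ converges weak-$*$ to some $a$ with values in $[e^{-B},e^B]$. In the limit, $\operatorname{div}(a(e_j+\nabla g^j))=0$. Thus $g=\mathcal F(\log a)$, contrary to hypothesis.

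Lemma 3 with $\theta_*=0$ now gives
$$1\le C\big(\|\theta_{>K}\|^2+K^2\|w\|^2+\|w\|\big).\tag{11}$$
This implies (P2) with $\delta=1$, and Lemma 5 proves (b).

For the corollary, $\mathcal F(\Theta_B)$ is bounded in $H^1$. Its $L^2$ closure is therefore compact, and it contains $g$. The infimum of the expected loss is its value at $g$, which is not attained. By the Lipschitz assumption, the strong law holds uniformly on this closure. Every neighborhood of $g$ has positive prior mass, by (P1) and Lemma 4. Hence, for each $\epsilon>0$, the posterior mass of $\{\|w\|>\epsilon\}$ is eventually at most $C_\epsilon e^{-c_\epsilon nW_n}$. Apply (11) with $\epsilon$ small depending on $K$. ∎

### Proof of Theorem 2

Throughout, $\delta_0\le1$ is decreased as needed.

*Step 1: the normal part of the error.* Write $\mathcal F_0'=\mathcal F'(\theta_0)$. By (1), this is a pseudodifferential operator of order $-1$ with principal symbol $(iG_j\cdot k/|k|^2)_j$. Regularity makes the symbol injective and shows that the kernel consists of the constants. Thus $\mathcal F_0'^*\mathcal F_0'$ is elliptic and self-adjoint. By the Fredholm alternative and elliptic regularity,
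$$r=\mathcal F_0'h+r_\perp,$$
where $h$ is smooth with mean zero and $r_\perp$ is smooth and normal. Assumption 1 gives $r_\perp\ne0$.

Let $p^j=\mathcal L^{-1}r_\perp^j$. Normality means that $\sum_jG_j\cdot\nabla p^j=0$ pointwise. Testing (1) with $p^j$ and using (2), we obtain
$$|\langle r_\perp,\mathcal F(\theta)-g_0\rangle|=\Big|\sum_j\int(e^\theta-e^{\theta_0})\nabla(\mathcal F(\theta)-g_0)^j\cdot\nabla p^j\Big|\le C\|\theta-\theta_0\|^2.\tag{12}$$

*Step 2: property (P1).* The map $U(x)=x+g_0(x)$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. So $\Phi=U^{-1}\circ(U+\delta r)$ defines a diffeomorphism of $\mathbb T$. It is smooth in $\delta$ and equals the identity at $\delta=0$. Changing variables in the equation for $U$ shows that $g=u_A$, where
$$A=e^{\theta_0\circ\Phi}(\det D\Phi)(D\Phi)^{-1}(D\Phi)^{-T}=e^{\theta_0}(I+\delta S_\delta).\tag{13}$$
The fields $S_\delta$ are bounded in every $C^\ell$, uniformly in $\delta$.

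Choose $C_*$ with $|S_\delta|\le C_*\varrho$. Put $t=\sqrt{C_*\delta}$ and $\psi(x,z)=t\Psi(t,S_\delta(x)/C_*,z)$, with $\Psi$ from Lemma 2(a). Then $\|\psi\|_{C^\ell}\le C_\ell\sqrt\delta$. By Lemma 1(a), the centered functions $\theta_0+\psi(x,Kx)$ satisfy (P1), with constants independent of $\delta$.

*Step 3: property (P2) and part (b).* Write $w=\mathcal F(\theta)-g$. By (12),
$$\delta\|r_\perp\|^2=\langle r_\perp,g-g_0\rangle\le C\big(\|w\|+\|\theta-\theta_0\|^2\big).$$
Apply the second part of Lemma 3 to $g_0$, and then its first part to $g$, both with $\theta_*=\theta_0$. This gives
$$\|\theta-\theta_0\|^2\le C(\|\nabla w\|^2+\delta^2)\le C\big(\|\theta_{>K}\|^2+K^{-2s}+K^2\|w\|^2+\|w\|+\delta^2\big).\tag{14}$$
Combining the two inequalities and absorbing $\delta^2$ proves (P2).

Lemma 5 now applies. Inequality (14) with $K=\omega$ gives $\|\theta-\theta_0\|\le C\sqrt\delta$. Since $\|(\theta_0)_{>c\omega}\|\le C\omega^{-s}$, the frequency bound gives the reverse inequality after enlarging $\tau_1$. This proves (b).

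*Step 4: part (a).* Now put
$$\theta_*=\theta_0+\delta h,\quad\vartheta=\theta-\theta_*,\quad w=\mathcal F(\theta)-\mathcal F(\theta_*),\quad\eta^2=\omega^{d-2s-2}+\delta^3\|h\|^2.$$
The fields $\mathcal F(\theta_*)$ are regular, uniformly for small $\delta$. By (2), on $\mathcal E_n$ we have $\bar y=\mathcal F(\theta_*)+\delta r_\perp+\varepsilon'$ with $\|\varepsilon'\|\le C\eta$. Up to a term independent of $\theta$, the squared misfit equals
$$\Xi(\theta)=\|w-\varepsilon'\|^2-2\delta\langle r_\perp,\mathcal F(\theta)-g_0\rangle.$$
By (12),
$$\tfrac12\|w\|^2-C\delta\|\vartheta\|^2-C\eta^2\le\Xi\le2\|w\|^2+C\delta\|\vartheta\|^2+C\eta^2.\tag{15}$$
On $\theta_*+\mathcal B_\omega\subset\Theta_B$, (2) and $\delta\omega^2\le1$ give $\Xi\le C\eta^2$. Since $N\eta^2\ge\omega^d$, Lemma 4 yields
$$\int_{\Theta_B}e^{-N\Xi}\,d\Pi\ge e^{-CN\eta^2}.$$

Let $Q=N\|w\|^2+\omega^{2s}\|\theta_{>\omega}\|^2$. Both parts of Lemma 3, with $f=0$ and $K=\omega$, give
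$$\omega^{2s}\|\vartheta\|^2\le C(Q+1).$$
So $CN\delta\|\vartheta\|^2\le(Q+1)/8$ if $\tau_0$ is small. By (15),
$$Q/8-N\Xi\le\tfrac14\omega^{2s}\|\theta_{>\omega}\|^2+CN\eta^2.$$
Now (8) gives $\int e^{Q/8}d\hat\rho_n^W\le e^{CN\eta^2}$. Typical $\theta$ therefore satisfy $Q\le CN\eta^2$, and hence
$$\|\vartheta\|^2\le C\omega^2\eta^2\le C\big(\omega^{d-2s}+\delta^2\|h\|^2\big).$$
This proves (a). If $r$ is normal, then $h=0$. ∎

### Proof of Theorem 3

**Lemma 6.** *Given $R,\epsilon>0$, there are $B_1,\delta_1>0$ with the following property. For $0<\delta\le\delta_1$, there are $\mu>0$ and a smooth $\psi(S,z)$, defined for symmetric $|S|\le R$ and even in $z$, such that $|\psi|\le B_1$ and*
$$\mathcal H(e^{\psi(S,\cdot)})=I+\delta S,\qquad\|\mathcal F(\psi(S,\cdot))\|^2\le\epsilon\delta\mu^2,\qquad\|\psi(S,\cdot)\|_s^2\le\epsilon\delta\mu^{-2s}.$$

*Proof.* Only constants written $C_t$ may depend on the amplitude $t\ge1$ introduced next.

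*The profile.* Fix nonzero, even, nonnegative $\phi_\pm\in C_c^\infty(-1,1)$ with disjoint supports and $|\operatorname{supp}\phi_+|\le\int\phi_-$. By continuity, some $\beta\in[0,1]$ makes $\phi=t\phi_+-\beta\phi_-$ satisfy $\int(e^{-\phi}-1)=0$. Then $|e^{-\phi}-1|\le C$, and
$$\Gamma=\frac1{2\pi}\int(e^\phi-1)=\frac1{2\pi}\int(e^\phi+e^{-\phi}-2)$$
is positive and grows exponentially in $t$. Put $\mu=\delta/\Gamma$.

*The sheets.* Let $k$ range over the vectors $e_i$ and $e_i\pm e_j$, $i<j$, and put $\nu_k=k/|k|$. The matrices $\nu_k\otimes\nu_k$ span the symmetric matrices and sum to $dI$. So there are a constant $\kappa$ and affine functions $c_k(S)\in[1,C]$ on $\{|S|\le2R\}$ with
$$\sum_kc_k\,\nu_k\otimes\nu_k=\kappa I-S.$$
Define
$$\psi_k(z)=\sum_{l\in\mathbb Z}\phi\Big(\frac{k\cdot z-2\pi l}{\mu c_k}\Big),\qquad a=\exp\sum_k\psi_k.$$
For small $\delta$ we have $\int(e^{\psi_k}-1)=\delta c_k$. Each $\psi_k$ is supported in the sheet $\{\operatorname{dist}(k\cdot z,2\pi\mathbb Z)<C\mu\}$. The union $\Sigma$ of the sheets has measure $O(\mu)$, and their pairwise intersections have measure $O(\mu^2)$.

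*The corrector.* Fix a unit applied gradient $e$. Since $\int(e^{-\phi}-1)=0$, there is an odd function $v_k$, supported in the $k$th sheet, with
$$\nabla v_k=(e^{-\psi_k}-1)(\nu_k\cdot e)\nu_k,\qquad\|v_k\|^2\le C\mu^3.$$
Direct substitution gives
$$a\Big(e+\sum_k\nabla v_k\Big)=e+\sum_k(e^{\psi_k}-1)(I-\nu_k\otimes\nu_k)e+F,\tag{16}$$
where $|F|\le C_t$ and $F$ is supported in the intersections. The other terms on the right are divergence-free. The corrector is therefore $\sum_kv_k+\zeta$, where $\zeta$ has mean zero and $\operatorname{div}(a\nabla\zeta+F)=0$.

By Meyers (1963), $\|\nabla\zeta\|_{L^p}\le C_t\|F\|_{L^p}$ for $p$ in a neighborhood of $2$ that depends only on $d$ and the ellipticity of $a$. Fix such a $p<2$, close enough to $2$ that traces of $H^1$ functions on flat hypersurfaces lie in $L^{p'}$. Integrating the trace inequality across the sheets gives
$$\|V\|_{L^{p'}(\Sigma)}\le C_t\mu^{1/p'}\|V\|_{H^1}.$$
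The field $X=(a-1)\nabla\zeta+F$ is supported in $\Sigma$. It satisfies $\|X\|_{L^p}\le C_t\mu^{2/p}$ and $-\Delta\zeta=\operatorname{div}X$. Testing with $\Delta^{-1}\zeta$ and using Hölder's inequality, we get
$$\|\zeta\|+\|X\|_{L^1}\le C_t\mu^{1+1/p}=o(\mu^{3/2})\tag{17}$$
as $\delta\to0$ with $t$ fixed.

*The effective tensor.* Put $\psi^0=\sum_k\psi_k-\delta(\sum_kc_k-\kappa)$. Integrating (16) and using (17) shows that
$$T(S)=\delta^{-1}\big(\mathcal H(e^{\psi^0})-I\big)\to S$$
uniformly as $\delta\to0$.

To bound derivatives, let $G$ be $e$ plus the corrector gradient, and differentiate along a line in $S$. Then
$$(e\cdot\mathcal H(a)e)'=\int a'|G|^2,\qquad(e\cdot\mathcal H(a)e)''=\int a''|G|^2-2\int a|G'|^2,$$
and $\int a|G'|^2\le\int(a')^2|G|^2/a$. The functions $a'$ and $a''$ are bounded by $C_t$ and supported in $\Sigma$. The energy estimate gives $\int_\Sigma|G|^2\le C_t\mu$. Hence $T$ is bounded in $C^2$ and converges to the identity in $C^1$.

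By the inversion principle, $\psi(S,\cdot)=\psi^0(T^{-1}(S),\cdot)$ has the required effective tensor for small $\delta$. Moreover,
$$\|\mathcal F(\psi)\|^2\le C\mu^3=C\Gamma^{-1}\delta\mu^2,\qquad\|\psi\|_s^2\le Ct^2\mu^{1-2s}=Ct^2\Gamma^{-1}\delta\mu^{-2s}.$$
Choose $t$ with $Ct^2/\Gamma\le\epsilon$, and then choose $\delta_1$ small. ∎

We now prove the theorem. Put $B'=M+\|\theta_0\|_\infty$, $E=\delta\omega^{2s}$ and $w=\mathcal F(\theta)-g$. For small $\delta$, Step 3 above gives (P2) on $\Theta_{B'}$. Take $K=\omega$ and use $\|w\|\le\omega^2\|w\|^2+\omega^{-2}$. When $\delta\omega^2$ is large, this yields
$$N\|w\|^2+\omega^{2s}\|\theta_{>\omega}\|^2\ge4c_ME\quad\text{on }\Theta_{B'},$$
with $c_M>0$ independent of $\delta$ and $B$. On $\mathcal E_n$ we have $N\|\mathcal F(\theta)-\bar y\|^2\ge\frac12N\|w\|^2-\omega^d$. So (8) gives
$$\int_{\Theta_{B'}}e^{-N\|\mathcal F(\theta)-\bar y\|^2}d\Pi\le\exp(-c_ME+C\omega^d).\tag{18}$$

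Apply Lemma 6 with $R$ bounding the fields $S_\delta$ in (13). Set $B_0=\|\theta_0\|_\infty+2B_1+1$ and $K=\lceil\mu\omega\rceil$. Let $\theta^K\in\Theta_{B_0-1}$ be $\theta_0(x)+\psi(S_\delta(x),Kx)$ minus its mean. Keep $\delta$ fixed and let $\omega\to\infty$. Lemma 1(b) and the chain rule give
$$\limsup\,\omega^2\|\mathcal F(\theta^K)-g\|^2\le C\epsilon\delta,\qquad\limsup\,\omega^{-2s}\|\theta^K\|_s^2\le\epsilon\delta,$$
with $C$ independent of $\epsilon$ and $\delta$.

The noise and the perturbations in $\mathcal B_\omega$ change the residual by $o(1/\omega)$. Lemma 4 therefore gives $Z\ge e^{-C'\epsilon E}$ for large $\omega$ and every $B\in[B_0,\infty]$, with $C'$ independent of $\epsilon$ and $\delta$. Choose $\epsilon=c_M/(2C')$. By (18),
$$\hat\rho_n^W(\Theta_{B'})\le\exp(-c_ME/2+C\omega^d)\le e^{-\omega}$$
for large $\omega$. Every mean-zero $\theta$ with $\|\theta-\theta_0\|_\infty\le M$ lies in $\Theta_{B'}$, so the proof is complete. ∎

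### Proof of Theorem 4

*(a)* Work on $\mathcal E_n$. The rule accepts $W$ when $m(W)\le\omega^{-3}$.

Suppose that $\delta\omega^2>\tau_0$. Then $\omega$ is large if $\delta_0$ is small. Put $\omega'=(\tau_1/\tau_0)^{1/2}\omega$. We have $\delta\omega'^2\ge\tau_1$ and $\|\bar\varepsilon\|\le\omega^{-4}\le\omega'^{-2}$. Lemma 5 at $\omega'$ and monotonicity of $m$ give
$$m(W)\ge c\sqrt\delta/\omega'\ge c'\omega^{-2}>\omega^{-3}.$$
Every such $W$ is rejected. The selected frequency $\hat\omega$ thus satisfies $\delta\hat\omega^2\le\tau_0$.

Conversely, bound $Z$ from below using $\theta_0+\mathcal B_\omega$. By (2), (9) and Lemma 4, $m(W)\le C_2(\delta+\omega^{-4})$ for $\omega\ge C$. Every grid point with $C_3\le\omega\le(2C_2\delta)^{-1/3}$ is therefore accepted. For large $n_0$ and small $\delta_0$, it follows that
$$\hat\omega\ge c\min\{\omega_n,\delta^{-1/3}\}.$$
Theorem 2(a) gives $\operatorname{err}(\hat W_D)\le C(\delta+\hat\omega^{d/2-s})+2Be^{-\hat\omega/2}$. Since $s-d/2\ge3$, this proves (a).

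*(b)* We may assume $\delta\omega_n^2\ge2\tau_1$, since otherwise the probability bound is vacuous. Put
$$D(W)=R_{CV}(W)-\frac1n\sum_i\|y_i-\bar y\|^2.$$
The measure $\hat\rho_{(-i)}^W$ is $\hat\rho_n^W$ tilted by $e^{WL(\theta,y_i)}$. This tilt cannot decrease the mean of $L(\theta,y_i)$. Hence $D(W)\ge m(W)^2\ge0$.

Since $y_i$ is independent of $\hat\rho^1_{(-i)}$,
$$\mathbb E\,D(1)\le\mathbb E\int\|\mathcal F(\theta)-g\|^2\,d\hat\rho_{n-1}^1+\frac{\sigma^2}n\le\frac{C\delta}{\omega_n^2}.$$
The last step uses (9) and (10) for $n-1$ observations, together with $1/n\le\delta/\omega_n^2$. The slack $n^{-2/(s+1)}=\omega_n^{-4}$ is also at most $\delta/\omega_n^2$.

Let $\hat\omega$ now correspond to $\hat W_{CV}$, and fix $\omega_*\in[(\tau_1/\delta)^{1/2},\omega_n]$. On $\mathcal E_n\cap\{\hat\omega\le\omega_*\}$, Lemma 5 and monotonicity give
$$c\delta/\omega_*^2\le m(\hat W_{CV})^2\le D(1)+\omega_n^{-4}.$$
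By Markov's inequality,
$$\mathbb P\big(\{\hat\omega\le\omega_*\}\cup\mathcal E_n^c\big)\le C\omega_*^2/\omega_n^2+\sigma^2\omega_n^{-d}.$$
Taking $\omega_*^2=\tau_1/\delta$ and applying Theorem 2(b) proves the first claim. Taking $\omega_*=\epsilon\omega_n$, and letting $n\to\infty$ and then $\epsilon\to0$, proves the second. ∎
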